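# On the Capacity of Convex Formulations for Learning Shared Structures from Multiple Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning can reduce the data needed by each task when the tasks share a low-dimensional feature space. Finding this space is a non-convex problem, and it is commonly replaced by a convex one. In this paper, we study how much is necessarily lost in the replacement. We consider classification in the unit ball of $\mathbb R^d$ with margin $\gamma$ and a shared space of dimension $h$, where $2\le h\le\gamma^{-2}$. We allow any convex formulation that couples the tasks through a shared variable in $\mathbb R^D$ whose parametrization does not depend on the data. Its capacity is the largest number of points on which one value of the shared variable accepts all labelings. The non-convex formulation has capacity $h$. We show that the hard-margin form of convex alternating structure optimization (cASO), suitably tuned, has capacity $O(\sqrt h/\gamma)$. Our main result is an unconditional lower bound: if $D\ge d\ge C\gamma^{-2}\log D$, then every such formulation has capacity at least $(\sqrt h/\gamma)\exp(-C\sqrt{\log D})$. The loss factor is only polylogarithmic in $D$ when $h\ge C\log D$. For $d=\lceil\gamma^{-3}\rceil$, cASO thus has optimal capacity, up to a factor $\gamma^{-o(1)}$, among formulations of polynomial dimension. For this $d$ and fixed $h$, improving its exponent takes dimension $\exp(\Theta(\log^2(1/\gamma)))$.

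## 1. Introduction

In many applications there are a large number of related prediction tasks, each with only a few labeled examples. Multi-task learning compensates for the shortage by estimating what the tasks have in common. Ando and Zhang (2005) model the common part as an $h$-dimensional linear feature map, and fit it by alternating structure optimization (ASO). With enough tasks, the number of examples needed per task then depends on $h$ and not on the input dimension (Maurer et al., 2016; Aliakbarpour et al., 2024). However, such guarantees assume that a non-convex problem is solved globally.

Convex substitutes have been developed from several directions, including multi-task feature learning (Argyriou et al., 2008) and spectral box norms (McDonald et al., 2016). Chen, Tang, Liu and Ye (2009) introduce a regularized version of ASO, called iASO, and relax it by taking the convex hull of the rank-$h$ projections. We refer to their relaxation, after their algorithm, as cASO. They show that it is exact when its solution has a sufficiently large spectral gap. In general, the known guarantees for convex formulations are weaker than those for the non-convex one (Pontil & Maurer, 2013; Boursier et al., 2022). For example, the trace-norm bound of Even and Massoulié (2025) requires a per-task sample size equal to the geometric mean of the single-task size and the ideal size. Saunshi et al. (2020) prove a lower bound for one family of convex methods, which learn an initialization for linear regression. These results leave open whether a better convex formulation, with more variables or stronger constraints, could recover the full benefit of the shared structure.

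In this paper, we answer this question for worst-case classification with margin $\gamma$, where $2\le h\le\gamma^{-2}$. A formulation may represent the shared structure in $\mathbb R^D$ by an arbitrary map, and each task may impose arbitrary convex constraints. We measure its quality by its capacity, a VC dimension that governs the sample size per task. The capacity is $h$ for the non-convex formulation, and of order $\gamma^{-2}$ for independent learning. We prove the following.

- The hard-margin form of cASO has $D=d^2$ and, for a small enough regularization ratio $\eta$, capacity $O(\sqrt h/\gamma)$ (Theorem 3.1).
- If $D\ge d\ge C\gamma^{-2}\log D$, every convex formulation has capacity at least $(\sqrt h/\gamma)\exp(-C\sqrt{\log D})$. If also $h\ge C\log D$, the capacity is at least $\sqrt h/(C\gamma\log^4D)$ (Theorem 5.1). This is our main result.
- For fixed $h$ and $d=\lceil\gamma^{-3}\rceil$, the dimension needed to improve the exponent of cASO is $\exp(\Theta(\log^2(1/\gamma)))$ (Section 6).

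The geometric mean is therefore the price of convexity in polynomial dimension, and it is already paid at $h=2$. The lower bound needs no complexity assumption and no symmetry or regularity of the formulation. It does require the representation of structures to be fixed before the data are seen. It concerns the solution set and the optimal value of the convex program, and is not a lower bound for all learning algorithms.

Our proof draws on the study of sign-rank. We use the normalization of Forster (2002), and the idea of Sherstov (2013) of combining two witnesses against rational approximation. Bun et al. (2019) apply these tools to intersections of two majorities, through the smooth witnesses of Razborov and Sherstov (2010). Bun and Juvekar (2026) obtain exponential sign-rank bounds for intersections. Hiding a moment-matching distribution in Gaussian space is familiar from Diakonikolas et al. (2017). A sign-rank bound makes two convex hulls meet. Here $2^N$ hulls must have a common point, with $N$ close to $\sqrt h/\gamma$, so almost no margin can be wasted. We achieve this with sparse witnesses on $n\times h$ matrices and a lifting theorem that has no smoothness condition.

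**Notations** Write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For $y\in\{\pm1\}^n$, let $Y=\mathrm{diag}(y)$. Let $\delta_a$ be the unit mass at $a$, and $|\mu|$ the total variation measure of a signed measure $\mu$. Logarithms are natural. The constants $C$, $c$, and those in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Multi-Task Learning Framework

Fix $h\le d$ and $0<\gamma<1$. A *structure* is a matrix $\Theta\in\mathbb R^{h\times d}$ with $\Theta\Theta^T=I$. A *sample* $S=(X,y)$ consists of points $x_1,\dots,x_n$ in the unit ball, which form the rows of $X$, and labels $y\in\{\pm1\}^n$. We say that $\Theta$ *fits* $S$ if some $v$ with $\|v\|\le1$ satisfies
$$y_i\,v^T\Theta x_i\ge\gamma,\qquad i=1,\dots,n. \tag{1}$$
Given samples $S_1,\dots,S_m$ from $m$ tasks, the non-convex problem is to find one structure that fits all of them. Its soft version is iASO with the hinge loss, which minimizes $\sum_\ell J_{S_\ell}(\Theta)$, where
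$$J_S(\Theta)=\min_{u,v}\ \frac1n\sum_{i=1}^n(1-y_iu^Tx_i)_++\alpha\|u-\Theta^Tv\|^2+\beta\|u\|^2. \tag{2}$$
If $\Theta$ fits $S$, then $J_S(\Theta)\le\beta/\gamma^2$.

**Definition 2.1.** A *convex formulation of dimension $D$* consists of a map $\phi$ from structures to $\mathbb R^D$, and a closed convex set $\mathcal C(S)\subseteq\mathbb R^D$ for each sample $S$, such that $\phi(\Theta)\in\mathcal C(S)$ whenever $\Theta$ fits $S$. The associated program is
$$\text{find } M\in\mathcal C(S_1)\cap\dots\cap\mathcal C(S_m). \tag{3}$$
The *capacity* is the supremum of those $n$ for which there are $n$ points $X$ and a single $M$ with $M\in\mathcal C(X,y)$ for all $y\in\{\pm1\}^n$.

Only the shared variable is counted in $D$. Each set $\mathcal C(S)$ may be described by any number of constraints and task-specific variables, and need not be efficiently computable. A formulation of dimension less than $D$ can be padded with zeros.

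A single structure never fits all labelings of $h+1$ points. If $h\le\gamma^{-2}$, it fits all labelings of its own rows, using $v=y/\sqrt h$. In this sense the non-convex formulation has capacity $h$.

The next proposition explains the roles of the two parameters. It combines standard arguments of Calafiore and Campi (2005) and Haussler et al. (1994).

**Proposition 2.1.** *Suppose that tasks are drawn i.i.d., that examples are i.i.d. within each task, and that a fixed structure fits all samples almost surely. Given $m$ tasks with $n$ examples each, and $n-1$ examples of a new task, a formulation of dimension $D$ and capacity $\kappa$ yields a predictor for the new task with expected error at most $\kappa/n+D/(m+1)$.*

*Proof.* Replace $\mathcal C(S)$ by the intersection of the sets of all subsamples of $S$, taken in all orders. The formulation remains valid and its capacity does not increase. Let $\hat M$ be the solution to Eq. (3) of least norm.

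Let $S_{m+1}$ be the new sample together with the test example, and let $M^*$ be the least-norm solution for all $m+1$ samples. Apply Helly's theorem to the $m+1$ sets and the open ball of radius $\|M^*\|$. It shows that at most $D$ of the sets already determine $M^*$. By exchangeability, $\hat M\notin\mathcal C(S_{m+1})$ with probability at most $D/(m+1)$.

The labelings of the $n$ new points accepted by $\hat M$ form a family of VC dimension at most $\kappa$. The one-inclusion rule of Haussler et al. predicts each label from the others, and errs in at most $\kappa$ positions on every member of such a family. We apply it to the points in random order. □

## 3. Capacity of the cASO Formulation

Chen et al. (2009) take $\phi(\Theta)=\Theta^T\Theta$ and $\mathcal M_c=\{M:0\preceq M\preceq I,\ \mathrm{tr}(M)=h\}$. With $\eta=\beta/\alpha$ and $K_M=(\eta I+M)/(1+\eta)$, their penalty on a predictor $u$ is $\beta\,u^TK_M^{-1}u$. The hard-margin form of their relaxation is thus
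$$\mathcal C(S)=\{M\in\mathcal M_c:\ \text{some } u \text{ has } u^TK_M^{-1}u\le1\ \text{and}\ y_iu^Tx_i\ge\gamma\ \text{for all } i\}. \tag{4}$$
This set is compact and convex. It contains $\Theta^T\Theta$ whenever Eq. (1) holds, as is seen from $u=\Theta^Tv$.

**Theorem 3.1.** *The formulation in Eq. (4) has capacity at most $e^2\eta/\gamma^2+e\sqrt h/\gamma$. For $0<\eta\le\gamma\sqrt h$, this is at most $11\sqrt h/\gamma$.*

*Proof.* Suppose that $M$ accepts all labelings of $n$ points, and let $G=XK_MX^T$. Given $a\in\mathbb R^n$, take the predictor $u$ for the labeling $\mathrm{sign}(a)$. Then
$$\gamma\|a\|_1\le a^TXu\le\sqrt{a^TGa}.$$
Hence $G$ is positive definite, and the ellipsoid $\{a^TGa\le1\}$ lies in an $\ell_1$ ball of volume $(2/\gamma)^n/n!$. The Euclidean unit ball has volume at least $(2/\sqrt n)^n$. Comparing volumes gives $(\det G)^{1/n}\ge\gamma^2n/e^2$.

Write $X=(XX^T)^{1/2}Q$ with $QQ^T=I$. Hadamard's inequality gives $\det(XX^T)\le1$, so
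$$(\det G)^{1/n}\le\mathrm{tr}(QK_MQ^T)/n\le\eta+h/n.$$
Thus $\gamma^2n^2\le e^2(\eta n+h)$, which implies the claim. □

A similar square-root saving occurs in distribution-free matrix completion with the trace norm (Shamir & Shalev-Shwartz, 2011).

## 4. From Matching Moments to a Common Solution

We say that a map $\phi$ *shatters* $X$ if there is a point $M$ such that
$$M\in\mathrm{conv}\{\phi(\Theta):\Theta\text{ fits }(X,y)\}\quad\text{for every } y. \tag{5}$$
The hull in Eq. (5) lies in $\mathcal C(X,y)$ for every formulation that uses $\phi$. It therefore suffices to find a large shattered set. In this section, we reduce this task to the construction of one random matrix, which does not depend on $\phi$.

### 4.1. Normalization and Gaussian Coupling

We use the following form of Forster's theorem (Hopkins et al., 2020; see Diakonikolas et al., 2021, Theorem 2.1). Let $w$ be a finitely supported nonzero random vector in a Euclidean space $V$. Suppose that $\Pr[w\in W]<\dim W/\dim V$ for every nonzero proper subspace $W$. Then there is an invertible map $T$ on $V$ such that $Tw/\|Tw\|$ has second moment matrix $I_V/\dim V$.

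**Lemma 4.1.** *Let $w$ be a finitely supported nonzero random vector in $\mathbb R^{D+1}$. There are a nonzero subspace $V$ and an invertible map $T$ on $V$ with the following property. If $z=Tw/\|Tw\|$ for $w\in V$ and $z=0$ otherwise, then $\mathbb E\,zz^T\succeq I_V/(D+1)$.*

*Proof.* Among the nonzero subspaces maximizing $\Pr[w\in V]/\dim V$, choose one of least dimension. The maximum is at least $1/(D+1)$. The law of $w$ conditioned on $w\in V$ satisfies the hypothesis above. □

Let $\xi\in\mathbb R^{n\times d}$ and $\zeta\in\mathbb R^{h\times d}$ be independent standard Gaussian matrices. For $B\in\mathbb R^{n\times h}$ with $\|B\|\le1$, put
$$\sigma=B^T\xi+(I-B^TB)^{1/2}\zeta,\qquad(\mathcal P_BF)(\xi)=\mathbb E[F(\sigma)\mid\xi]. \tag{6}$$
The matrix $\sigma$ is standard Gaussian for every $B$.

**Lemma 4.2.** *A finite combination $\sum_Bc_B\mathcal P_B$ has $L^2$ operator norm at most $\sup_{j\ge0}\|\sum_Bc_BB^{\otimes j}\|$. The same bound holds on vector-valued functions.*

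*Proof.* Integration over $\zeta$ shows that $\mathcal P_B$ maps $\exp(\langle W,\sigma\rangle-\|W\|_F^2/2)$ to $\exp(\langle BW,\xi\rangle-\|BW\|_F^2/2)$. Identify the Hermite polynomials of degree $j$ isometrically with symmetric $j$-tensors. The identity then says that $\mathcal P_B$ preserves the degree and acts in degree $j$ as $(B\otimes I_d)^{\otimes j}$. This is Mehler's formula (Janson, 1997). Different degrees are orthogonal, which gives the bound. Vector-valued functions are treated coordinatewise. □

### 4.2. Existence of a Common Solution

For $D\ge2$, we fix throughout
$$\varepsilon=\frac1{1000\,(D+1)^4}. \tag{7}$$

**Theorem 4.1.** *Let $n\le D$ and $d\ge C\gamma^{-2}\log D$, with $C$ sufficiently large. Suppose that a finitely supported random matrix $A\in\mathbb R^{n\times h}$ has the following properties.*

*(A1) Always, $\|A\|\le1/16$, and some unit vector $v$, which may depend on $A$, has $(Av)_i\ge8\gamma$ for all $i$.*

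*(A2) For all $j\ge1$ and all $y\in\{\pm1\}^n$, we have $\|\mathbb E(YA)^{\otimes j}-\mathbb EA^{\otimes j}\|\le\varepsilon$.*

*Then every map $\phi$ from structures to $\mathbb R^D$ shatters some set of at least $n/2$ unit vectors.*

*Proof.* **Normalization.** Fix a finite set of structures such that every rank-$h$ projection is within $\gamma$, in spectral norm, of $\Theta^T\Theta$ for some member $\Theta$. Let $\Theta(\sigma)$ be the first such member for the projection onto the row space of $\sigma$. Apply Lemma 4.1 to $w=(1,\phi(\Theta(\sigma)))$, with $\sigma$ standard Gaussian. We obtain $V$, $T$, and a vector $z$ with $\|z\|\le1$ that depends only on $\Theta(\sigma)$.

**A distribution for each labeling.** Let $k=\lceil\log_2(D+1)\rceil$, and let $t_i=(k+i)/(2k)$ for $0\le i\le k$. Let $\lambda_i$ be the Lagrange weights for which $\sum_i\lambda_if(t_i)=f(0)$ for all polynomials $f$ of degree at most $k$. Then
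$$|\lambda_i|=\prod_{l\ne i}\frac{k+l}{|l-i|}\le\binom{2k}k\binom ki,\qquad\Lambda:=\sum_i|\lambda_i|\le8^k\le8(D+1)^3.$$
Draw $t=t_i$ with probability $|\lambda_i|/\Lambda$, independently of $A$, $\xi$ and $\zeta$. For a labeling $y$, generate $\sigma$ from Eq. (6) with $B=tYA$, and write $\mathbb E_y$ for the expectation given $\xi$. The points of $X$ are the normalized rows $x_i=\xi_i/\|\xi_i\|$, which do not depend on $y$. We prove three estimates for each fixed $y$.

**The means nearly agree.** Let $b=b(\xi)$ be $\mathbb E_yz$ for the labeling with all entries $+1$. By (A2) and Lemma 4.2, $\mathbb E_yz-b$ has $L^2$ norm at most $\varepsilon$. With probability at least $99/100$ over $\xi$,
$$\|\mathbb E_yz-b\|\le10\varepsilon. \tag{8}$$

**The second moment is not small.** Consider the operator $\sum_i\lambda_i\,\mathbb E_A\mathcal P_{t_iYA}-\mathcal P_0$. It vanishes in degrees $0,\dots,k$. By Lemma 4.2, its norm is at most $\Lambda\,16^{-k-1}\le1/(16(D+1))$. Apply it to $zz^T$, which has Frobenius norm at most one. Since $\mathcal P_0(zz^T)\succeq I_V/(D+1)$, Markov's inequality shows that, with probability at least $63/64$,
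$$\sum_i\lambda_i\,\mathbb E_A\mathcal P_{t_iYA}(zz^T)\succeq\frac{I_V}{2(D+1)}.$$
Each matrix $\mathbb E_A\mathcal P_{t_iYA}(zz^T)$ is positive semidefinite, so we may replace $\lambda_i$ by $|\lambda_i|$. Dividing by $\Lambda$ gives
$$\mathbb E_y\,zz^T\succeq\frac{I_V}{16(D+1)^4}. \tag{9}$$

**The structure usually fits.** Condition on $t$ and $A$, and let $u=\sigma^Tv$ with $v$ as in (A1). The vectors $u$ and $y_i\xi_i$ are standard Gaussian. Their $d$ coordinate pairs are independent, each with correlation $t(Av)_i\ge4\gamma$. By Bernstein's inequality, except with probability $O(ne^{-cd\gamma^2})\le\varepsilon$, all $i$ satisfy
$$y_iu^T\xi_i\ge3\gamma d,\qquad\|u\|^2\le3d/2,\qquad\|\xi_i\|^2\le3d/2.$$
On this event, $\hat u=u/\|u\|$ has margin $2\gamma$ on $(X,y)$. It lies in the row space of $\sigma$, so $\Theta(\sigma)$ fits $(X,y)$ with the weight vector $\Theta(\sigma)\hat u$. With probability at least $9/10$ over $\xi$, we therefore have
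$$\mathbb E_y\,\mathbf 1[\Theta(\sigma)\text{ does not fit }(X,y)]\le10\varepsilon. \tag{10}$$

**The common point.** Call $y$ good if Eqs. (8)–(10) hold. Each $y$ is good with probability greater than $1/2$. Fix $\xi$ for which more than $2^{n-1}$ labelings are good.

For a good $y$, let $\mathcal K_y\subseteq V$ be the cone generated by the finitely many values of $z$ whose structures fit $(X,y)$. Let $g\in V$ be any unit vector that is nonnegative on $\mathcal K_y$. If $\Theta(\sigma)$ fits, then $0\le g^Tz\le1$, so $g^Tz\ge(g^Tz)^2$. Otherwise $g^Tz\ge(g^Tz)^2-2$. It follows from Eqs. (7)–(10) that
$$g^Tb\ge\frac1{16(D+1)^4}-20\varepsilon-10\varepsilon>0. \tag{11}$$
By Farkas' lemma, $b\in\mathcal K_y$. The first coordinate of $T^{-1}(\cdot)$ is a nonzero functional on $V$ that is nonnegative on $\mathcal K_y$. Hence Eq. (11) also shows that $T^{-1}b=c_0(1,M)$ for some $c_0>0$ and some $M$.

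The vector $T^{-1}b$ is a nonnegative combination of vectors $(1,\phi(\Theta))$ with $\Theta$ fitting $(X,y)$. Thus $M$ lies in the hull in Eq. (5) for every good $y$, and $M$ does not depend on $y$.

By the Sauer–Shelah lemma, the good labelings take all possible values on some set of at least $n/2$ indices. A structure that fits a sample fits its subsamples, so $\phi$ shatters the corresponding points. □

## 5. A Lower Bound for Convex Formulations

We now construct the matrix $A$. Some of its columns must be entirely positive, while its moments must be almost unchanged when rows change sign. Before rescaling, most entries will have size at most $1/n$. Their positivity is concealed by a few large entries, which are rare enough to keep the spectral norm small.

Call an entry *large* if its absolute value exceeds $1/n$. A *$(p,k,R,\delta)$-block* is a finitely supported signed measure $\mu$ of total mass one on $\mathbb R^{n\times p}$ with the following properties.

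(B1) Every matrix in the support has entries in $[-R,R]$, and has a column whose entries are all at least $1/n$.

(B2) $\int f(YA)\,d\mu=\int f(A)\,d\mu$ for every $y$ and every polynomial $f$ of degree at most $k$.

(B3) The negative part of $\mu$ has mass at most $\delta$.

(B4) If $N$ counts the large entries in a given column, then $\int e^N\,d|\mu|=O(1)$. If $N$ counts those in a given row, then $\int(e^N-1)\,d|\mu|=O(p/n)$.

We write $\mu\equiv\mu'$ when two measures have the same moments up to degree $k$. This relation is preserved by linear combinations and tensor products.

### 5.1. Construction of a Block with Two Columns

The first lemma gives a slightly tilted symmetric measure with the same moments as a measure on the positive axis. It is based on the products of Newman (1964). The nodes are spaced unevenly, so that their range is only exponential in their number.

**Lemma 5.1.** *Let $n\ge2$, $K\ge1$, $k=2K-1$ and $R=(100e^2)^{2K}$. There are finitely supported nonnegative measures $\nu$, $\omega=\psi\nu$ and $\pi$ such that:*

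*(i) $\nu$ is symmetric, is supported on $[-R,R]$, and has $\nu(\{0\})=1$;*

*(ii) $\omega$ and $\pi$ are supported on $[1/n,R]$, and $\pi(\{1/n\})\ge1$;*

*(iii) $\nu+\omega\equiv\pi$;*

*(iv) $\int(1+2\psi)^{K^2}d\nu\le1+3/n$.*

*Proof.* Put $q_j=(j/K)^2/100$. Define $1=b_1<s_1<b_2<\dots<b_K<s_K$ by $s_j=b_j/q_j$ and $b_{j+1}=s_j/q_j$. Since $K!\ge(K/e)^K$, we have $s_K\le\prod_jq_j^{-2}\le R$. Consider the rational functions
$$H(a)=\frac{1+a}{1-na}\prod_{i=2}^K\frac{1+a/b_i}{1-a/b_i},\qquad\Phi(a)=\frac{H(a)}{a\prod_{j=1}^K(1-a^2/s_j^2)}.$$
All poles of $\Phi$ are simple, and $\Phi$ decays as $|a|^{-2K-1}$. By the residue theorem, the measure that gives each pole its residue has vanishing moments up to degree $2K-1$.

We determine the signs of the residues. The residue at $0$ is $1$. The residue at $1/n$ is $-1$ times a product of factors that are all at least $1$. At $b_i$, for $i\ge2$, the singular factor contributes $-2b_i$. There are $i-1$ other negative factors in $H$ and $i-1$ in the denominator of $\Phi$, so this residue is negative. The residues at $\pm s_j$ are
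$$w_j^\pm=\frac{-H(\pm s_j)}{2\prod_{l\ne j}(1-s_j^2/s_l^2)}.$$
They are positive, since $H(\pm s_j)$ has sign $(-1)^j$.

Set $\nu=\delta_0+\sum_jw_j^-(\delta_{s_j}+\delta_{-s_j})$. Let $\psi(s_j)=w_j^+/w_j^--1$, and let $\psi=0$ elsewhere. Let $\pi$ give the points $1/n,b_2,\dots,b_K$ the absolute values of their residues. Then (i)–(iii) hold, provided that $\psi\ge0$.

Fix $j$ and put $r_i=\min(b_i/s_j,\,s_j/b_i)$. For the neighbors of $s_j$ we have $r_i=q_j$, and each further step multiplies $r_i$ by at most $10^{-4}$. Hence $\sum_ir_i\le2.001q_j$, and
$$1\le\frac{w_j^+}{w_j^-}=\frac{(s_j+1)(s_j+1/n)}{(s_j-1)(s_j-1/n)}\prod_{i=2}^K\Big(\frac{s_j+b_i}{s_j-b_i}\Big)^2\le\prod_{i=1}^K\Big(\frac{1+r_i}{1-r_i}\Big)^2\le1+9q_j.$$
Thus $\psi\ge0$ and $(1+2\psi(s_j))^{K^2}\le e^{0.18j^2}$.

Finally, $|H(-s_j)|\le1/n$, and $s_{l+1}/s_l\ge10^4$ for every $l$. The latter gives $\prod_{l<j}(s_j^2/s_l^2-1)\ge e^{j(j-1)}$ and $\prod_{l>j}(1-s_j^2/s_l^2)\ge1/2$. Hence $w_j^-\le e^{-j(j-1)}/n$. The integral in (iv) is therefore at most
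$$1+\frac2n\sum_{j\ge1}e^{-j(j-1)+0.18j^2}\le1+\frac3n.\qquad\square$$

**Lemma 5.2.** *For all $n\ge2$ and $K\ge1$, there is a block with $p=2$, $k=2K-1$, $R=(100e^2)^{2K}$ and $\delta=O(3^{-K^2})$.*

*Proof.* Using Lemma 5.1, define three measures on $\mathbb R^n$:
$$F_0=\frac{(\pi+\omega)^{\otimes n}+(\pi-\omega)^{\otimes n}}2,\qquad F_1=\frac{(\pi+\omega)^{\otimes n}-(\pi-\omega)^{\otimes n}}2,$$
$$Q=\frac{3\nu^{\otimes n}-(\nu+2\omega)^{\otimes n}}2.$$
Expanding the products shows that $F_0$ and $F_1$ are nonnegative. They are supported on $[1/n,R]^n$. Since $\pi-\omega\equiv\nu$ and $\pi+\omega\equiv\nu+2\omega$, we have $F_0-F_1\equiv\nu^{\otimes n}$ and $Q\equiv F_0-2F_1$. Consequently,
$$\mu_0:=F_0\otimes Q+Q\otimes F_0+2F_1\otimes F_1\ \equiv\ 2(F_0-F_1)^{\otimes2}\ \equiv\ 2\nu^{\otimes n}\otimes\nu^{\otimes n}. \tag{12}$$
The total mass of $\mu_0$ is at least $2$. Let $\mu$ be $\mu_0$ divided by its mass.

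Every term of $\mu_0$ has a factor $F_0$ or $F_1$, which gives (B1). The last measure in Eq. (12) is invariant under sign changes, which gives (B2).

By (iii) and (iv), the measures $\nu+2\omega$ and $\pi+\omega$ have mass at most $1+3/n$. By (i) and (ii), each gives mass at most $3/n$ to large values. Also $F_0,F_1\le(\pi+\omega)^{\otimes n}$ and $|Q|\le2(\nu+2\omega)^{\otimes n}$. Thus $|\mu|$ is at most a constant times a sum of three products of $2n$ such measures. Integrating coordinatewise gives (B4).

The density of $Q$ with respect to $\nu^{\otimes n}$ is $(3-W)/2$, where $W(a)=\prod_i(1+2\psi(a_i))$. Since $(W-3)_+\le3(W/3)^{K^2}$, property (iv) bounds the negative mass of $Q$ by $\tfrac32e^3\,3^{-K^2}$. The mass of $F_0$ is at most $e^3$, so (B3) follows. □

### 5.2. Construction of a Block with Many Columns

When more columns are available, a polynomial range suffices.

**Lemma 5.3.** *For all $k\ge1$ and $n\ge k+1$, there is a $(k+1,\,k,\,8k^2,\,0)$-block.*

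*Proof.* Interpolate at the nodes $8kj$, $|j|\le k$, and evaluate at $1/n$. This gives a signed measure $\lambda=\sum_jl_j\delta_{8kj}$ with $\lambda\equiv\delta_{1/n}$. With $a=1/(8kn)$, the Lagrange weights satisfy $l_0=\prod_{i=1}^k(1-a^2/i^2)\in[0,1]$ and
$$|l_j|=\frac{a\prod_{i=1}^k(i^2-a^2)}{|a-j|\,(k+j)!\,(k-j)!}\le2a\qquad(j\ne0).$$
The symmetric measure $\nu=\delta_0+2a\sum_{0<|j|\le k}\delta_{8kj}$ therefore dominates $|\lambda|$. Its mass is $1+1/(2n)$.

Add an atom at the origin to $\nu^{\otimes n}$ to obtain a measure $U$ of mass $2$. Then $Q=U-\lambda^{\otimes n}$ is a probability measure, and $Q\le3\nu^{\otimes n}$. Put $P=\delta_{1/n}^{\otimes n}$, so that $P+Q\equiv U$.

Choose a subset of the $k+1$ columns uniformly among those of odd size. Given the subset, draw its columns from $P$ and the others from $Q$, independently. The subset is nonempty, so (B1) holds. A monomial of degree at most $k$ involves at most $k$ columns. These columns are independent with law $(P+Q)/2\equiv U/2$, which proves (B2). There is no negative mass.

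For a column, $\int e^NdQ\le3(1+e/(2n))^n=O(1)$. Given the subset, the entries of a row are independent, and each is large with probability at most $3/n$. As $k+1\le n$, this proves (B4). □

### 5.3. Capacity Analysis

The factor $\sqrt h$ is gained by placing independent blocks side by side. Their margins add up, whereas their large entries rarely share a row.

**Lemma 5.4.** *Let $p\le h\le n\le D$, and let $\mu$ be a $(p,k,R,\delta)$-block with $R\ge1$ and $\delta\le\varepsilon/(16h)$. Let $0<\tau\le1/16$ satisfy $2\tau^{k+1}\le\varepsilon$. Put $s=\lfloor h/p\rfloor$ and $L=k+C\log D$, with $C$ sufficiently large. If*
$$n\le\frac{\tau\sqrt s}{8\gamma RL}, \tag{13}$$
*then there is a finitely supported random matrix satisfying (A1) and (A2).*

*Proof.* Regard $\bar\mu=\mu^{\otimes s}$ as a measure on $n\times h$ matrices by appending zero columns. It has mass one and satisfies (B2). Its negative mass is at most $((1+2\delta)^s-1)/2\le\varepsilon/8$.

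Let $N^*$ be the largest number of large entries in any row or column of $A$. Since $h\le n$, every row and column has $\ell_1$ norm at most $1+RN^*$. This also bounds $\|A\|$, so $Z:=\|A\|/R\le1+N^*$. Summing (B4) over the rows and columns gives
$$\int e^{N^*}d|\bar\mu|\le n\big(1+2\delta+O(p/n)\big)^s+O(h)(1+2\delta)^s=O(n).$$
Hence $\int e^{Z-L}d|\bar\mu|\le\varepsilon/8$.

Let $\mathcal B$ consist of the negative atoms and the atoms with $Z>L$. For $Z>L$ and $j\le k\le L$, we have $(Z/L)^j\le e^{Z-L}$. Therefore
$$\int_{\mathcal B}(Z/L)^j\,d|\bar\mu|\le\varepsilon/4,\qquad0\le j\le k. \tag{14}$$
The restriction of $\bar\mu$ to the complement of $\mathcal B$ is nonnegative and has mass at least $1/2$. Draw $A$ from its normalization, and set $A'=\tau A/(RL)$. Then $\|A'\|\le\tau$.

For $j\le k$, (B2) and Eq. (14) bound the difference in (A2) for $A'$ by $2(\varepsilon/4)/(1/2)=\varepsilon$. For $j>k$, the difference is at most $2\tau^{k+1}\le\varepsilon$.

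In each block, choose a column as in (B1). Let $v$ equal $1/\sqrt s$ on the chosen columns and zero elsewhere. Then $(A'v)_i\ge\tau\sqrt s/(nRL)\ge8\gamma$, which gives (A1). □

We can now state the main result of the paper.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $2\le h\le\gamma^{-2}$, $h\le d$, and $D\ge d\ge C\gamma^{-2}\log D$. Then every map from structures to $\mathbb R^D$ shatters a set of $N$ unit vectors, where*
$$N\ge\frac{\sqrt h}{\gamma}\exp\big(-C\sqrt{\log D}\big). \tag{15}$$
*If also $h\ge C\log D$, then one can take*
$$N\ge\frac{\sqrt h}{C\gamma\log^4D}. \tag{16}$$
*In particular, these are lower bounds on the capacity of every convex formulation of dimension $D$.*

*Proof.* Let $C'$ be a large absolute constant. For Eq. (15), use the parameters of Lemma 5.2 with $K=\lceil C'\sqrt{\log D}\rceil$, and take $\tau=e^{-K}/16$. For Eq. (16), use those of Lemma 5.3 with $k=\lceil C'\log D\rceil$, and take $\tau=1/16$. In both cases $p\le h$. Since $h\le D$, we also have $\delta\le\varepsilon/(16h)$ and $2\tau^{k+1}\le\varepsilon$.

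Let $n_0$ be the right side of Eq. (13), and let $n=\lfloor n_0\rfloor$. Then $n\le\sqrt h/\gamma\le\gamma^{-2}\le D$. If $n\ge h$, Lemma 5.4 and Theorem 4.1 give a shattered set of size at least $n/2\ge n_0/4$. If $n<h$, the rows of any structure form a shattered set of size $h>n_0$.

Since $s\ge h/(2p)$, in either case
$$N\ge c\,\frac{\sqrt h}\gamma\cdot\frac{\tau}{RL\sqrt p}.$$
The last factor is $\exp(-O(\sqrt{\log D}))$ for the first choice of parameters, and at least $c(\log D)^{-7/2}$ for the second. □

The theorem has consequences both for the solutions of Eq. (3) and for relaxations of the soft objective in Eq. (2).

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, let $X$ be the shattered set and let $M$ be the point in Eq. (5). For a labeling $y$, let task $y$ be the uniform distribution on the $N$ examples of $(X,y)$.*

*(a) Suppose that every task equals task $y$. Then one structure fits all the data, and $M$ solves Eq. (3) for any number of tasks, whatever $y$ is. Any predictor that uses only $M$ and $n$ examples of a new task has expected error at least $(1-n/N)/2$ for some $y$.*

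*(b) Let $f_S$ be any convex functions on $\mathbb R^D$ with $f_S(\phi(\Theta))\le J_S(\Theta)$ for all $S$ and $\Theta$. If the $m$ tasks have arbitrary, unrelated labelings of $X$, then the relaxed objective $\frac1m\sum_\ell f_{S_\ell}$ is still at most $\beta/\gamma^2$ at $M$.*

*Proof.* By Eq. (5), $M$ is a convex combination of points $\phi(\Theta)$ whose structures fit every sample from task $y$. This proves the first assertion of (a), and (b) follows by Jensen's inequality. For the error bound, choose $y$ uniformly. The point $M$ does not depend on $y$. With probability at least $1-n/N$ the test point has not been observed, and its label is then a fair coin. □

## 6. Tightness of the Dimension Bound

The assumption $h\ge2$ is necessary. For $h=1$, take $\phi(\Theta)=\Theta^T\Theta$. The valid constraint $y_1y_2\,x_1^TMx_2\ge\gamma^2$ then gives capacity one in dimension $d^2$.

We next show that, for fixed $h\ge2$, the order $\sqrt{\log D}$ in Eq. (15) cannot be improved. The construction adapts the use of rational approximation for intersections of halfspaces (Beigel et al., 1995; Klivans & Servedio, 2008).

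**Lemma 6.1.** *For $d\ge2$, there is a convex formulation with capacity at most $h$ and dimension $d^{O(h^4(h+\log(1/\gamma)))}$.*

*Proof.* Put $r=h+1$, $\epsilon_0=2^{-r-1}/(r+1)$, $\lambda=(\gamma\epsilon_0)^2$ and $\gamma'=\gamma\epsilon_0/(2r)$. For a sample of $r$ points and $P=\Theta^T\Theta$, let
$$H=\lambda(\lambda I+XPX^T)^{-1}.$$
Then $0\prec H\preceq I$. Also $\mathrm{tr}(H)\ge1$, because $XPX^T$ is singular.

Suppose that $\Theta$ fits $(X,y)$, and put $w=X\Theta^Tv$. Then $\gamma\le y_iw_i\le1$, and the singular value decomposition of $X\Theta^T$ gives $\|Hw\|\le\sqrt\lambda/2$. We claim that whenever $H_{jj}\ge\epsilon_0$, some $i$ has $y_iH_{ij}\le-\gamma'$. If $y_j=-1$, take $i=j$. Otherwise the sum $\sum_i(y_iH_{ij})(y_iw_i)$ is at most $\gamma\epsilon_0/2$, while its $j$th term is at least $\gamma\epsilon_0$. Some other term is then at most $-\gamma'$, which proves the claim.

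Define
$$f(t)=\prod_{l=0}^{\lceil\log_2(1/\gamma')\rceil}(t+2^{-l})^{2\lceil\log_9(1/\epsilon_0)\rceil},\qquad\rho(t)=\frac{f(t)}{f(t)+f(-t)}.$$
The denominator is positive, $0\le\rho\le1$, and $\rho(t)+\rho(-t)=1$. For $\gamma'\le t\le1$, all ratios $|t-2^{-l}|/(t+2^{-l})$ are at most $1$, and one is at most $1/3$. Hence $\rho(-t)\le\epsilon_0$. The numbers
$$W_y=\sum_j\frac{H_{jj}}{\mathrm{tr}(H)}\prod_i\rho(y_iH_{ij})$$
sum to one over $y$. By the claim, $W_y\le(r+1)\epsilon_0=2^{-r-1}$ whenever $\Theta$ fits $(X,y)$.

Let $\Delta=\det(\lambda I+XPX^T)$, and put
$$\Gamma=\Delta\,\mathrm{tr}(H)\prod_{i,j}\Big[\Delta^{\deg f}\big(f(H_{ij})+f(-H_{ij})\big)\Big].$$
Both $\Gamma$ and $\Gamma W_y$ are polynomials in $P$ of degree at most $k=r+r^3\deg f=O(h^4(h+\log(1/\gamma)))$. The minimum $c_X$ of $\Gamma$ over all structures is positive.

Let $\phi(\Theta)$ list the monomials in $P$ of degree at most $k$, so that each $M$ is a linear functional on these polynomials. Impose
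$$M(\Gamma)\ge c_X,\qquad M(\Gamma W_y)\le2^{-r-1}M(\Gamma).$$
These constraints hold at $\phi(\Theta)$ when $\Theta$ fits $(X,y)$. They cannot hold for all $2^r$ labelings, since summing would give $M(\Gamma)\le M(\Gamma)/2$. For a longer sample, impose them on its first $r$ examples. For a shorter one, impose nothing. □

**Theorem 6.1.** *Let $d=\lceil\gamma^{-3}\rceil$, fix $0<\theta<1$, and let $\gamma\to0$.*

*(a) For $2\le h\le\gamma^{-2}$ and any fixed $a\ge2$, the least capacity of a convex formulation of dimension at most $d^a$ is $\sqrt h\,\gamma^{-1+o(1)}$. This order is attained by Eq. (4) with $\eta\le\gamma\sqrt h$.*

*(b) For fixed $h\ge2$, the least dimension of a convex formulation with capacity at most $\gamma^{-1+\theta}$ is $\exp(\Theta(\log^2(1/\gamma)))$. The constants depend on $h$ and $\theta$.*

*(c) For $\gamma^{-\theta}\le h\le\gamma^{-2}$ and small $\gamma$, a convex formulation with capacity at most $\sqrt h\,\gamma^{-1+\theta}$ has dimension greater than $\exp(\gamma^{-\theta/5})$.*

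*Proof.* Part (a) follows from Theorem 3.1 and Eq. (15). For (b), the upper bound is Lemma 6.1. The lower bound follows from Eq. (15) with $D=\lfloor\exp((\theta\log(1/\gamma)/C)^2)\rfloor$. Part (c) follows from Eq. (16) with $D=\lfloor\exp(\gamma^{-\theta/5})\rfloor$. In each case the assumptions of Theorem 5.1 hold for small $\gamma$. □

## 7. Conclusion and Future Work

We have studied convex formulations in which margin classifiers are coupled through a fixed representation of their shared structure. When the input dimension is a sufficiently large polynomial in $1/\gamma$ and $2\le h\le\gamma^{-2}$, the best capacity available in polynomial dimension is $\sqrt h/\gamma$, up to a subpolynomial factor. The convex hull of the projections, as used in cASO, already attains it. No additional valid constraints on individual tasks, and no polynomial number of additional shared variables, can improve the exponent.

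Our lower bound does not cover representations chosen after seeing the data, or methods that solve a sequence of convex programs. It also does not exclude that a particular rule for selecting among the solutions does better than the worst solution. Determining the power of these methods is a natural next step. A second question is the optimal capacity when $d$ is much smaller than $\gamma^{-2}$, where our Gaussian construction does not apply.

## References

Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., & Ullman, J. (2024). Metalearning with very few samples per task. *COLT*.

Ando, R. K., & Zhang, T. (2005). A framework for learning predictive structures from multiple tasks and unlabeled data. *JMLR*, 6.

Argyriou, A., Evgeniou, T., & Pontil, M. (2008). Convex multi-task feature learning. *Machine Learning*, 73.

Beigel, R., Reingold, N., & Spielman, D. (1995). PP is closed under intersection. *JCSS*, 50.

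Boursier, E., Konobeev, M., & Flammarion, N. (2022). Trace norm regularization for multi-task learning with scarce data. *COLT*.

Bun, M., & Juvekar, M. (2026). UPP$^{cc}$ is not closed under intersection. arXiv:2610.37634.

Bun, M., Mande, N. S., & Thaler, J. (2019). Sign-rank can increase under intersection. arXiv:1903.00544.

Calafiore, G., & Campi, M. C. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102.

Chen, J., Tang, L., Liu, J., & Ye, J. (2009). A convex formulation for learning shared structures from multiple tasks. *ICML*.

Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Diakonikolas, I., Kane, D. M., & Tzamos, C. (2021). Forster decomposition and learning halfspaces with noise. arXiv:2107.05582.

Even, M., & Massoulié, L. (2025). Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975.

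Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 65.

Haussler, D., Littlestone, N., & Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115.

Hopkins, M., Kane, D., Lovett, S., & Mahajan, G. (2020). Point location and active learning: learning partitions almost optimally. *FOCS*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Klivans, A. R., & Servedio, R. A. (2008). Learning intersections of halfspaces with a margin. *JCSS*, 74.

Maurer, A., Pontil, M., & Romera-Paredes, B. (2016). The benefit of multitask representation learning. *JMLR*, 17.

McDonald, A. M., Pontil, M., & Stamos, D. (2016). New perspectives on k-support and cluster norms. *JMLR*, 17.

Newman, D. J. (1964). Rational approximation to |x|. *Michigan Mathematical Journal*, 11.

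Pontil, M., & Maurer, A. (2013). Excess risk bounds for multitask learning with trace norm regularization. *COLT*.

Razborov, A. A., & Sherstov, A. A. (2010). The sign-rank of AC⁰. *SIAM Journal on Computing*, 39.

Saunshi, N., Zhang, Y., Khodak, M., & Arora, S. (2020). A sample complexity separation between non-convex and convex meta-learning. *ICML*.

Shamir, O., & Shalev-Shwartz, S. (2011). Collaborative filtering with the trace norm: learning, bounding, and transducing. *COLT*.

Sherstov, A. A. (2013). The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42.
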